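# The Limits of Gaussian Process Priors in Bayesian Difference-in-Differences

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much smoothness Bayesian outcome regression needs for root-$n$ inference on the average treatment effect on the treated (ATT). We consider a Gaussian working likelihood and an arbitrary Gaussian process prior. Both may depend on the sample size and the smoothness, but not on the data. The covariate distribution on $[0,1]^p$ is unrestricted. Let $s_m$ and $s_\pi$ be the Hölder smoothness of the control trend and the propensity score. If $2s_m+s_\pi<p$, every such procedure violates the Bernstein–von Mises (BvM) theorem at some fixed distribution. In that range, the best worst-case rate of its ATT estimator is $n^{-(s_m+s_\pi)/(p+s_\pi)+o(1)}$. If $2s_m+s_\pi>p$ and the error variance is correctly specified, a Matérn prior satisfies the BvM theorem without any correction. In randomized experiments with $s_m<p/4$, no such procedure is uniformly rate-optimal for both the trend and the ATT, and the threshold $p/4$ is sharp.

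**Keywords:** Difference-in-differences, Gaussian process priors, Bernstein–von Mises theorem, lower bounds, double robustness.

## 1 Introduction

Under conditional parallel trends, a difference-in-differences (DiD) analysis imputes the untreated trend of treated units from controls with similar covariates. Breunig, Liu and Yu (2024), henceforth BLY, do this with a Gaussian process (GP) prior on the control trend. They combine it with the Bayesian bootstrap, which leaves the covariate distribution unrestricted. For a rescaled squared exponential prior, they obtain a BvM theorem when $\min(s_m,s_\pi)>p/2$. With a pilot-based prior adjustment and posterior correction, their condition becomes $\sqrt{s_ms_\pi}>p/2$.

We ask how much could be gained by choosing the best possible Gaussian prior. Our main result is a lower bound for every mean function and covariance kernel chosen without looking at the data, under a Gaussian working likelihood. It needs no stationarity, continuity or eigenvalue condition. When the covariate distribution is unrestricted and
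$$2s_m+s_\pi<p,$$
no such prior gives root-$n$ inference throughout the model. The bound is sharp: a Matérn prior of regularity $s_\pi/2$ attains the exponent in our lower bound and, with a correctly specified error variance, satisfies the BvM theorem whenever $2s_m+s_\pi>p$. That region strictly contains both regions of BLY.

A second lower bound concerns randomized experiments. It shows that, for any such prior, estimating the trend accurately forces a bias in the ATT. Below $s_m=p/4$, the optimal rate for the trend is incompatible with the root-$n$ rate for the ATT, although the propensity score is known.

Robins and Ritov (1997) showed that methods ignoring the propensity score can be inconsistent when no smoothness is assumed. Castillo (2012) exhibited semiparametric bias for particular GP priors. Under regular designs, frequentist root-$n$ estimation has threshold $s_m+s_\pi=p/2$ (Robins et al., 2009, 2017), and Ray and van der Vaart (2020) ask whether Bayesian modeling can match higher-order frequentist corrections. Our bound quantifies the obstruction for the entire class of Gaussian outcome priors under unrestricted designs.

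The posterior mean studied here is a kernel ridge imputation estimator. Hirshberg, Maleki and Zubizarreta (2019) and Mou et al. (2023) analyze such estimators when the trend belongs to the kernel's Hilbert space. Newey and Robins (2018) give upper bounds for spline plug-in estimators at low smoothness. McGrath and Mukherjee (2022) prove lower bounds for specific wavelet-based estimators, and Bickel and Ritov (2003) study when one estimator can be optimal for both a function and its functionals. The bias behind our bound is related to the leverage bias of regression adjustment (Lei and Ding, 2021) and to the empty-cell bias of Zeng et al. (2024). To our knowledge, no earlier result shows that this bias is unavoidable across all kernels.

Section 2 describes the model and the procedures. Section 3 states the lower bounds, and Section 4 shows that they are attained. Section 5 concludes. Appendix A proves the main results, and Appendix B proves the auxiliary results.

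## 2 Setup and Implementation

### 2.1 Setup

We observe $n$ i.i.d. copies of $(Y,D,X)$. Here $Y$ is the change in the outcome between two periods, $D$ is the treatment indicator, and $X\in[0,1]^p$ has law $F_X$. Write
$$m_0(x)=E[Y\mid D=0,X=x],\qquad \pi_0(x)=P(D=1\mid X=x),\qquad \bar\pi=E[D].$$
Under no anticipation and conditional parallel trends, the ATT is $\tau_0=E[Y-m_0(X)\mid D=1]$.

For $s_m,s_\pi>0$, let $\mathcal P$ consist of the laws with
$$\|m_0\|_{C^{s_m}}\le1,\qquad \|\pi_0-1/2\|_{C^{s_\pi}}\le 1/4,\qquad E[Y^2\mid D,X]\le4 .$$
The Hölder norms dominate the supremum norm, so overlap holds. As in Proposition B.1 of BLY, no condition is imposed on $F_X$.

The lower bounds use only the subclass $\mathcal N\subset\mathcal P$ in which $Y=m_0(X)+U$, with $U\sim N(0,1)$ independent of $(D,X)$. On this subclass $\tau_0=0$. Let $\mathcal R\subset\mathcal N$ denote the randomized experiments, for which $\pi_0\equiv1/2$.

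### 2.2 A Bayesian Framework

A *Gaussian procedure* is a nonrandom sequence $(\mu_n,K_n,\sigma_n)$ of mean functions, covariance kernels and positive constants. It uses the prior $m\sim GP(\mu_n,K_n)$ and the working likelihood $Y\mid D=0,X\sim N(m(X),\sigma_n^2)$.

Let $n_1$ and $n_0$ be the numbers of treated and control units. As in Algorithm 1 of BLY, a posterior draw of the ATT is
$$\tau=\sum_{i:D_i=1}M_i\{Y_i-m(X_i)\}.$$
Here $m$ is drawn from its posterior, and $(M_i)$ is an independent uniform draw from the simplex. If $\widehat m$ is the posterior mean of $m$, the posterior mean of $\tau$ is
$$\bar\tau=\frac1{n_1}\sum_{i:D_i=1}\{Y_i-\widehat m(X_i)\}.$$
The event $n_0n_1=0$ has vanishing probability and is ignored.

The efficient influence function is
$$\widetilde\tau_0=\frac{D-\pi_0(X)}{\bar\pi\{1-\pi_0(X)\}}\{Y-m_0(X)\}-\frac{D\tau_0}{\bar\pi}.$$
Let $v_0$ be its variance and put $\widehat\tau=\tau_0+\mathbb P_n\widetilde\tau_0$. The *BvM theorem holds at* $P_0$ if the posterior law of $\sqrt n(\tau-\widehat\tau)$ converges to $N(0,v_0)$ in bounded Lipschitz distance, in $P_0$-probability.

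## 3 Lower Bounds for Bayesian Outcome Regression

### 3.1 Unknown Propensity Score

Define
$$\rho=\frac{s_m+s_\pi}{p+s_\pi}.$$
Then $\rho<1/2$ exactly when $2s_m+s_\pi<p$.

**Theorem 3.1.** *Suppose $2s_m+s_\pi<p$. Every Gaussian procedure has the following properties.*

*(i) For every $\epsilon>0$, $\ \sup_{P\in\mathcal N}P(|\bar\tau-\tau_0|\ge n^{-\rho-\epsilon})\to1$.*

*(ii) There are a fixed $P_0\in\mathcal N$ and a subsequence along which $P_0(|\bar\tau-\tau_0|\ge n^{-\rho-\epsilon})\to1$ for every $\epsilon>0$.*

Part (ii) also rules out pointwise statements of the kind proved by BLY.

**Corollary 3.1.** *The BvM theorem fails at the law $P_0$ of Theorem 3.1(ii). Along the same subsequence, with probability tending to one, the equal-tailed 95% credible interval either misses $\tau_0$ or has length at least $n^{-\rho-\epsilon}$.*

The exponent has the following informal explanation. Place covariates on a grid of $k\asymp h^{-p}$ points. If the posterior cannot resolve the grid, aligned perturbations of $m_0$ and $\pi_0$ cause a bias of order $h^{s_m+s_\pi}$. If it can, we thin the data on the grid until the posterior barely resolves it. The weight given to a grid point is then a nonlinear function of its random count, and no kernel balances treated and controls at all intensities simultaneously. This causes a bias of order $h^{s_m}k/n$. The two orders agree at $h=n^{-1/(p+s_\pi)}$. The main work is to exclude cancellations produced by an arbitrary kernel.

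**Remark 3.1 (Comparison with a frequentist estimator).** The laws in $\mathcal N$ belong to the constant-effect model $Y=\tau_0D+m_0(X)+U$, where a faster rate is available for every $F_X$. Following Donald and Newey (1994), regress $Y$ on $D$ and piecewise polynomials of sufficiently high degree. Take their total dimension to be of order $n$ and at most $n/2$.

Let $\Pi^\perp$ be the residual projection for these polynomials. Overlap gives $D^\top\Pi^\perp D\gtrsim n$ with probability tending to one. Uniform polynomial approximation gives
$$D^\top\Pi^\perp(m_0+U)=\pi_0^\top\Pi^\perp m_0+O_P(\sqrt n)=O_P(n^{1-(s_m+s_\pi)/p}+\sqrt n).$$
This estimator is therefore root-$n$ consistent on $\mathcal N$ whenever $s_m+s_\pi\ge p/2$.

**Remark 3.2 (Scope).** Our unfavorable covariate distributions are discrete. If $\mu_n$ and $K_n$ are continuous, spreading each atom over a sufficiently small ball gives part (i) with absolutely continuous distributions. We make no claim for densities bounded away from zero and infinity. The Haar-basis results of Newey and Robins (2018) suggest that the answer there is different. Data-selected hyperparameters and the corrected posterior in Algorithm 2 of BLY are also outside the theorem.

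### 3.2 Randomized Experiments

**Theorem 3.2.** *Fix $s_m>0$, $\kappa\in(1/2,1)$ and $\epsilon>0$. For every Gaussian procedure there are $P_n\in\mathcal R$ such that, with $P_n$-probability tending to one,*
$$\|\widehat m-m_0\|_{L^2(F_X)}\ge n^{-\kappa s_m/p-\epsilon}\qquad\text{or}\qquad|\bar\tau-\tau_0|\ge n^{\kappa(1-s_m/p)-1-\epsilon}.$$

Taking $\kappa$ slightly below $p/(2s_m+p)$ gives the following.

**Corollary 3.2.** *Suppose $s_m<p/4$ and a Gaussian procedure satisfies $\|\widehat m-m_0\|_{L^2(F_X)}=O_P(n^{-s_m/(2s_m+p)+o(1)})$ uniformly over $\mathcal R$. Then, for every $\epsilon>0$,*
$$\sup_{P\in\mathcal R}P\big(|\bar\tau-\tau_0|\ge n^{-3s_m/(2s_m+p)-\epsilon}\big)\to1 .$$
*In particular, $\bar\tau$ is not uniformly root-$n$ consistent.*

**Remark 3.3 (Prior adjustment).** With the known propensity score and nonrandom hyperparameters, the adjusted prior of BLY is itself Gaussian, so Corollary 3.2 applies to it. Below $p/4$, prior adjustment alone cannot give both optimal rates, whichever kernel is adjusted.

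## 4 Theory for Matérn Priors

The *Matérn procedure of regularity* $\alpha>0$ has mean zero, spectral density $(1+|\xi|^2)^{-\alpha-p/2}$ and a fixed working variance $\sigma^2$. Put $h=n^{-1/(2\alpha+p)}$.

**Theorem 4.1.** *(i) If $s_m,s_\pi<\alpha+p/2$, then uniformly over $\mathcal P$,*
$$\|\widehat m-m_0\|_{L^2(F_X)}=O_P(h^{\min(s_m,\alpha)}),\qquad \bar\tau=\widehat\tau+O_P(h^{s_m+\min(s_\pi,2\alpha)})+o_P(n^{-1/2}).$$

*(ii) For any $s_m,s_\pi>0$, if*
$$p/2-s_m<\alpha<s_m+s_\pi-p/2,\tag{4.1}$$
*then the BvM theorem holds at every $P_0\in\mathcal P$ with $\operatorname{Var}(Y\mid D=0,X)=\sigma^2$.*

The interval (4.1) is nonempty exactly when $2s_m+s_\pi>p$, and its midpoint is $s_\pi/2$. Substituting into the theorem gives the next result.

**Corollary 4.1.** *(i) Take $\alpha=s_\pi/2$. If $2s_m+s_\pi\le p$, then $\bar\tau-\tau_0=O_P(n^{-\rho})$ uniformly over $\mathcal P$. If $2s_m+s_\pi>p$, the conclusion of Theorem 4.1(ii) holds.*

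*(ii) Take $\alpha=s_m$. Then $\widehat m$ attains the rate $n^{-s_m/(2s_m+p)}$. If $s_m>p/4$ and $s_\pi>p/2$, then $\bar\tau$ is uniformly root-$n$ consistent and the conclusion of Theorem 4.1(ii) holds.*

Part (i) shows that Theorem 3.1 is sharp, and part (ii) shows that the threshold in Corollary 3.2 is sharp. For $1/2<\kappa\le p/(2s_m+p)$, the choice $\alpha=p(1-\kappa)/(2\kappa)$ attains both exponents of Theorem 3.2 on $\mathcal R$, apart from the sampling error $n^{-1/2}$.

## 5 Conclusion

With unrestricted covariates and nonrandom hyperparameters, the line $2s_m+s_\pi=p$ separates the smoothness levels at which some Gaussian procedure satisfies the BvM theorem from those at which none does. The conditions of BLY can thus be weakened substantially by a change of kernel, but no kernel reaches $s_m+s_\pi>p/2$. On the line itself we obtain the root-$n$ rate and leave the BvM property undecided.

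## Appendix A: Proofs of Main Results

We write "w.h.p." for "with probability tending to one". We use three anti-concentration bounds. Let $\xi$ be uniform on $[-1,1]^d$ and $\theta$ uniform on $[0,1]$.

- **(P1)** For $b\ne0$, $\ P(|a+\theta b|\le\delta|b|)\le2\delta$.
- **(P2)** For a nonzero polynomial $q$ of degree at most two, $P(|q(\xi)|\le\delta E|q(\xi)|)\le C\sqrt\delta$, with $C$ universal (Carbery and Wright, 2001).
- **(P3)** For $v\ne0$, the density of $v^\top\xi$ is at most $1/\|v\|$ (Ball, 1986).

Put $\Gamma=K_n/\sigma_n^2$. For a finite set $I$ with positive weights $\nu=(\nu_x)$, define
$$N=\operatorname{diag}(\nu),\qquad Q=Q(\nu)=(\Gamma_{II}+N^{-1})^{-1}.$$
The following facts come from monotonicity of matrix inversion and from block inversion.

- **(Q1)** $Q$ is increasing in $\nu$, $\ Q(c\nu)\succeq cQ(\nu)$ for $c\le1$, and $QN^{-1}Q\preceq Q\preceq N$.
- **(Q2)** Deleting points from $I$ does not increase the remaining diagonal entries.
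- **(Q3)** $1/Q_{yy}=1/\nu_y+1/z_y$ for some $z_y\in(0,\infty]$. Neither $z_y$ nor the ratios $Q_{xy}/Q_{yy}$ depend on $\nu_y$.
- **(Q4)** For other weights $\nu'$, $\ Q'-Q=Q'(N^{-1}-N'^{-1})Q$.

For a function $g$, let $r^g$ be $g$ minus the posterior mean computed from the responses $g(X_i)$ at the controls, with zero prior mean. If the controls occupy $I$ with counts $\nu$, then $r^g=N^{-1}Qg$ on $I$. With $(X_i,D_i,U_i)$ held fixed, adding $g$ to $m_0$ changes $\bar\tau$ by
$$G(g)/n_1,\qquad G(g)=\sum_{i:D_i=1}r^g(X_i).\tag{A.1}$$

The following proposition, proved in Appendix B, is the core of both lower bounds.

**Proposition A.1.** *Fix $\kappa\in(1/2,1)$ and $0<\epsilon<(1-\kappa)/10$. Let $A$ contain $k\asymp n^\kappa$ points, and let $B$ be a disjoint nonempty set of bounded size. Let $P_B$ be a law on $B\times\{0,1\}$ whose masses are bounded away from zero. Put $L_0=n^{1-8\epsilon}/k$, and let $Q^0$ have weights $L_0$ on $A$ and $n$ on $B$. Suppose*
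$$Q^0_{yy}\le n^{-\epsilon}L_0\ \text{ for at least }k/2\text{ points }y\in A,\qquad \max_{x\in B}Q^0_{xx}\le k.\tag{R}$$
*For $\lambda\in[0,2L_0]^A$, let $P_\lambda$ give mass $\lambda_x/n$ to each of $(x,0)$ and $(x,1)$, $x\in A$, and distribute the rest proportionally to $P_B$.*

*Then there is a random pair $(\lambda,g)$, with $g\in[-1,1]^{A\cup B}$, for which the following holds. If the $(X_i,D_i)$ are conditionally i.i.d. from $P_\lambda$, then $|G(g)|\ge kn^{-4\epsilon}$ w.h.p.*

### Proof of Theorem 3.1

Call a law in $\mathcal N$ *simple* if it has three properties:

- $F_X$ has finite support.
- Both Hölder constraints are strict.
- On some closed cube disjoint from the support, $m_0=0$ and $\pi_0=1/2$.

Measure the distance between laws by the sum of the total variation distance of $F_X$ and the Hölder distances of $m_0$ and $\pi_0$.

*Claim.* Let $P_*$ be simple and $\epsilon>0$ small. For every neighborhood of $P_*$ and all large $n$, that neighborhood contains simple laws $P_n$ with $P_n(|\bar\tau|\ge n^{-\rho-11\epsilon})\to1$.

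Let $B$ be the covariate support of $P_*$, let $P_B$ be its law of $(X,D)$, and let $m_*$ be its trend. Choose disjoint closed subcubes $C_1,C_2$ of its unused cube. Let $A\subset C_1$ be a grid of spacing $h=n^{-1/(p+s_\pi)}$. Then $\kappa=p/(p+s_\pi)\in(1/2,1)$ and
$$h^{s_m}k/n\asymp h^{s_m+s_\pi}=n^{-\rho}.$$

Put $h_x=h$ on $A$ and $h_x=1$ on $B$. Using disjoint smooth bumps, any values bounded by $h_x^s$ extend to a function that vanishes on $C_2$ and has $C^s$ norm bounded independently of $n$. We use these extensions below. Fix a small $\eta>0$.

*Suppose (R) holds.* Take $(\lambda,g)$ from Proposition A.1. Use the design $P_\lambda$, which leaves the propensity score unchanged, and set $m_0=m_*+\eta\theta h^{s_m}g$. By (A.1) and (P1), $|\bar\tau|\ge n^{-\rho-5\epsilon}$ w.h.p.

*Suppose (R) fails.* Since $k/n\gtrsim n^{-\rho}$, failure of either part of (R) gives
$$n^{-1}\sum_{x\in A\cup B}h_x^{s_m+s_\pi}Q^0_{xx}\gtrsim n^{-\rho-9\epsilon}.\tag{A.2}$$
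Let $p(x,d)$ be the masses of $P_\lambda$ for $\lambda\equiv L_0$. Draw $\xi$ uniformly from $[-1,1]^{A\cup B}$ and replace $p(x,1)$ by
$$p(x,1)(1+\eta h_x^{s_\pi}\xi_x)/Z(\xi),$$
where $Z(\xi)=1+O(\eta)$ preserves the total treated mass. Extend the factor $1/Z$ by a smooth cutoff that makes it equal to one on $C_2$. The resulting propensity score changes by $O(\eta)$ in $C^{s_\pi}$ and is unchanged on $C_2$. Put $g_x=h_x^{s_m}\xi_x$.

The treatment indicators and control covariates are independent of $\xi$, and we condition on them. W.h.p. every control count $\nu_x$ is within a factor two of $np(x,0)$. Let $F^1_\xi$ be the treated covariate law. By (Q1),
$$\int(r^g)^2dF^1_\xi\lesssim n^{-1}\sum_x\nu_xg_x^2\le1.$$
Hence $G(g)/n_1=\int r^gdF^1_\xi+O_P(n^{-1/2})$.

The quantity $Z(\xi)\int r^gdF^1_\xi$ is a quadratic polynomial in $\xi$. By (Q1) and (A.2), its mean is
$$\frac\eta3\sum_x\frac{p(x,1)}{\bar\pi\nu_x}h_x^{s_m+s_\pi}Q_{xx}(\nu)\gtrsim\eta n^{-\rho-9\epsilon}.$$
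If $\rho+10\epsilon<1/2$, (P2) gives $|G(g)|/n_1\ge n^{-\rho-10\epsilon}$ w.h.p. Set $m_0=m_*+\eta\theta g$ and apply (P1).

In both cases the constructed laws are simple and lie within $O(\eta)+o(1)$ of $P_*$. Some realization of the randomization has at least the average probability of the stated event. This proves the claim, and hence part (i).

For part (ii), apply the claim repeatedly with $\epsilon_j\downarrow0$. This gives simple laws $P^{(j)}$ and increasing sample sizes $n^{(j)}$ at which the stated event has probability at least $1-2^{-j}$. Choose $P^{(j+1)}$ within distance $2^{-j}$ of $P^{(j)}$, and close enough that their $n^{(j)}$-fold products are within $2^{-j}$ in total variation. The laws converge to some $P_0\in\mathcal N$. Under $P_0$, the $j$th event has probability at least $1-3\cdot2^{-j}$. ∎

### Proof of Corollary 3.1

With sums over treated units,
$$\tau-\bar\tau=\sum_i(M_i-1/n_1)\{Y_i-\widehat m(X_i)\}-\sum_iM_i(m-\widehat m)(X_i).$$
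A closed half-space containing the centroid of a convex body contains at least a fraction $1/e$ of its volume (Grünbaum, 1960). The first sum is therefore nonnegative with probability at least $1/e$, and likewise nonpositive. The second sum is symmetric given $M$.

The posterior thus gives mass at least $1/(2e)>0.025$ to each of $\{\tau\ge\bar\tau\}$ and $\{\tau\le\bar\tau\}$. So the credible interval contains $\bar\tau$, and posterior mass at least $1/(2e)$ lies at distance at least $|\bar\tau-\tau_0|$ from $\tau_0$. Taking $\rho+\epsilon<1/2$ contradicts the BvM theorem. ∎

### Proof of Theorem 3.2

It suffices to prove the result with $10\epsilon$ in place of $\epsilon$, for small $\epsilon$. Take a grid of $k+1$ points with spacing $h=n^{-\kappa/p}$, and let $Q$ have weight $L_0$ at every point. Call $y$ *good* if $Q_{yy}\le n^{-\epsilon}L_0/2$. Let $\eta>0$ be a small constant.

Suppose at least $k/2+1$ points are good. Let $B=\{x\}$ be one of them, let $A$ be the rest of the grid, and let $P_B$ be uniform. By (Q3), $Q^0_{xx}\le2Q_{xx}\le k$. By (Q3) and (Q4),
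$$Q^0_{yy}\le Q_{yy}+2Q_{xy}^2/L_0\le2Q_{yy}.$$
So (R) holds. Apply Proposition A.1 and (P1) with $m_0=\eta\theta h^{s_m}g$. This gives $|\bar\tau|\ge h^{s_m}kn^{-1-5\epsilon}$ w.h.p.

Otherwise, let $F_X$ be uniform on the grid and let $m_0=\eta h^{s_m}\xi$ there. W.h.p. all control counts lie in $[L_0,n/k]$. Given $(X_i,D_i,U_i)$, the squared error $\|\widehat m-m_0\|^2_{L^2(F_X)}$ is a quadratic polynomial in $\xi$. Its mean is at least
$$\frac{\eta^2h^{2s_m}}{3(k+1)}\sum_x\frac{Q_{xx}(\nu)^2}{\nu_x^2}\gtrsim h^{2s_m}n^{-18\epsilon}.$$
By (P2), the error exceeds $h^{s_m}n^{-10\epsilon}$ w.h.p. In either case, select a realization of the randomization as before. ∎

### Proof of Theorem 4.1

Rescale so that $\sigma=1$. This multiplies the kernel $K$ by a constant. Condition on the treatment indicators, with $n_0,n_1\ge n/5$. Let $F^0,F^1$ be the covariate laws of controls and treated. Then $\omega=dF^1/dF^0$ is bounded in $C^{s_\pi}$, and $F_X\lesssim F^0$.

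We use exchangeability, as Mourtada and Rosasco (2022) do for prediction risk, but leave out two observations. Append two draws from $F^0$ to the control covariates, obtaining $\ell=n_0+2$ points. On these points put
$$Q=(K+I)^{-1},\qquad H=I-Q,\qquad Q_{ii}=(1+c_i)^{-1},\qquad v_i=\omega_i(1+c_i).$$
Here $c_i$ is the leave-one-out posterior variance, which is bounded. Lemma B.1 gives
$$m_0^\top Qm_0\lesssim nh^{2s_m},\qquad v^\top Qv\lesssim nb^2,\qquad b^2=h^{2s_\pi}+h^{4\alpha}+\frac{\log n}n.$$

*Bias.* The leave-one-out residuals of $m_0$ are $e_i=(1+c_i)(Qm_0)_i$, so $\|e\|^2\lesssim nh^{2s_m}$. The same calculation with one appended point gives
$$E\!\int(r^{m_0})^2dF^0\lesssim h^{2s_m},\quad E\!\int(r^\omega)^2dF^0\lesssim h^{2s_\pi},\quad E\!\int C(x,x)\,dF^0\lesssim h^{2\alpha},\tag{A.3}$$
where $C$ is the posterior covariance. The noise variance of $\widehat m(x)$ is at most a constant times $C(x,x)$. This proves the rate for $\widehat m$.

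Let $Q_{[ij]}$ be the principal $2\times2$ submatrix indexed by $i\ne j$. Its inverse is $I$ plus the posterior covariance with both points left out, and so is bounded. The corresponding residuals satisfy
$$Q_{[ij]}(e_i^j,e_j^i)^\top=((Qm_0)_i,(Qm_0)_j)^\top.$$
Thus $e_i^j=e_i+(1+c_i)H_{ij}e_j^i$, and
$$e_i^je_j^i=e_ie_j+H_{ij}\{(1+c_j)e_i^2+(1+c_i)e_j^2\}+O\{H_{ij}^2(e_i^2+e_j^2)\}.$$
Multiply by $\omega_i\omega_j$ and sum over $i\ne j$. Exchangeability and $\sum_jH_{ij}^2\le1$ give
$$E\Big(\int r^{m_0}dF^1\Big)^2\lesssim n^{-2}E\big[(v^\top Qm_0)^2+\|e\|^2(1+\|Hv\|_\infty)\big]\lesssim h^{2s_m}b^2.$$
The last step uses Cauchy–Schwarz and $\|Hv\|_\infty\le\|v\|_\infty+(v^\top Qv)^{1/2}$. Together with (A.3), this yields $G(m_0)/n_1=O_P(h^{s_m}b)$.

*Weights.* Write the treated average of $\widehat m$ as $\sum_{i:D_i=0}w_iY_i$. Let $V$ be the posterior variance of the treated average of $m$. It is the prediction error of this linear combination under the Bayesian model, so $V\ge\sum_iw_i^2$.

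The off-diagonal entry of $Q_{[ij]}^{-1}$ is $(1+c_i)(1+c_j)H_{ij}+O(H_{ij}^2)$. Therefore
$$E\iint C\,dF^1dF^1\le\frac{E[v^\top Hv+O(\operatorname{tr}H)]}{\ell(\ell-1)}\le\frac{\int\omega^2dF^0+o(1)}{n_0}.$$
With (A.3), this gives $n_0EV\le\int\omega^2dF^0+o(1)$. Also,
$$E\sum_iw_i\omega_i=E\int(\omega-r^\omega)dF^1=\int\omega^2dF^0+o(1).$$
Expanding the square now shows that
$$n_0E\Big[V-\sum_iw_i^2\Big]+n_0E\sum_i(w_i-\omega_i/n_0)^2\to0.\tag{A.4}$$
Both terms are nonnegative, so $n_0V\to\int\omega^2dF^0$ in probability.

Put $U_i=Y_i-m_0(X_i)$. Then
$$\bar\tau=\frac1{n_1}\sum_{D_i=1}U_i-\sum_{D_i=0}w_iU_i+\frac{G(m_0)}{n_1}.$$
By (A.4), replacing $w_i$ with $\omega_i/n_0$ costs $o_P(n^{-1/2})$. Since $\omega=(1-\bar\pi)\pi_0/\{\bar\pi(1-\pi_0)\}$, the first two terms equal $\widehat\tau+o_P(n^{-1/2})$. This proves (i).

*Posterior.* For (ii), replace any smoothness index that is at least $\alpha+p/2$ by one slightly below that value. The inequalities (4.1) are preserved, and (i) gives $\bar\tau=\widehat\tau+o_P(n^{-1/2})$. With sums over treated units,
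$$\tau-\bar\tau=\sum_i(M_i-1/n_1)U_i-\frac1{n_1}\sum_i(m-\widehat m)(X_i)+\sum_i(M_i-1/n_1)(m_0-m)(X_i).$$
The last sum has second moment $o(1/n)$ by (A.3).

The Bayesian bootstrap central limit theorem for i.i.d. variables with finite variance (Præstgaard and Wellner, 1993) applies to the first sum. Multiplied by $\sqrt{n_1}$, it converges conditionally to $N(0,\operatorname{Var}(U\mid D=1))$. The middle term is independent of the first and has law $N(0,V)$. The limiting variance of $\sqrt n(\tau-\bar\tau)$ is therefore
$$\frac{\operatorname{Var}(U\mid D=1)}{\bar\pi}+\frac{\int\omega^2dF^0}{1-\bar\pi}=v_0.\qquad∎$$

## Appendix B: Auxiliary Results

### B.1 Proof of Proposition A.1

We write $\lessapprox$ for an inequality up to a constant times a power of $\log n$. No constant depends on $\Gamma$.

**Step 1: Choosing the points and their intensity.** Define
$$b_j=2^{-j}n^{-\epsilon}L_0,\qquad L_j=n^\epsilon\max(b_j,1),$$
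and stop at the first index $j_*=O(\log n)$ with $b_{j_*}\le n^{-\epsilon}$.

Let $S_0$ consist of the points satisfying the first inequality in (R). Given $S_{j-1}$, form $Q$ with weights $L_j$ on $S_{j-1}$ and $n$ on $B$. Delete the points of $S_{j-1}$ whose diagonal entries exceed $b_j$, and call the remainder $S_j$. By (Q2), the recomputed diagonal entries on $S_j$ are at most $b_j$. Let $T_j$ be their sum.

By (Q1), step $j$ deletes at most $T_{j-1}/b_j$ points. Hence one of two cases occurs.

- **Case I.** For some $j$, $\ T_j\ge b_jk/\log^2n$. Put $S=S_j$, $L=L_j$ and $\delta=b_j/L_j\in[n^{-2\epsilon}/2,n^{-\epsilon}]$.
- **Case II.** Otherwise, $|S_{j_*}|\ge k/2-2j_*k/\log^2n\ge k/3$. Put $S=S_{j_*}$, $L=1$ and $\delta=n^{-\epsilon}$.

**Step 2: The random design.** Set $\lambda=0$ outside $S$. On $S$, draw the $\lambda_x$ independently and uniformly, from $\{L,2L\}$ in Case I and from $[1,2]$ in Case II. Let $\nu_x,t_x$ be the control and treated counts, and put $\zeta_x=(\lambda_x,\nu_x,t_x)$.

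The total mass $q$ of $S$ is at most $4n^{-8\epsilon}$. The laws $\mathrm{Bin}(n,q)$ and $\mathrm{Pois}(nq)$ differ by at most $q$ in total variation (Barbour and Hall, 1984). By a coupling that succeeds w.h.p., we may therefore take the counts on $S$ to be independent $\mathrm{Pois}(\lambda_x)$ variables given $\lambda$.

By Poisson tail bounds, we may also condition each count to lie within $\sqrt L\log n$ of $\lambda_x$ in Case I, and below $\log n$ in Case II. The discarded probabilities are smaller than every power of $n$.

The counts on $B$ have means of order $n$. Their relative fluctuations are $O_P(k^{-1/2})$, because $\operatorname{sd}(q)\lesssim L\sqrt k/n\le k^{-1/2}$.

Condition on $O=\{x\in S:\nu_x\ge1\}$ and on $\zeta_x$ for $x\in S\setminus O$. The variables $(\zeta_x)_{x\in O}$ remain independent. In Case I, $O=S$. On $I=O\cup B$ put
$$a_x=t_x/\nu_x,\qquad w=\Gamma_{I,S\setminus O}\,t_{S\setminus O},\qquad f=Q(a-w).$$
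The vector $w$ is fixed by the conditioning. The posterior mean formula gives
$$G(g)=\sum_{x\in S\setminus O}t_xg_x+\sum_{y\in I}f_yg_y.\tag{B.1}$$

Call a configuration of counts *admissible* if those on $O$ are in their allowed ranges, and those on $B$ are at most $n$ and within a factor $1\pm k^{-1/2}\log n$ of their means. The actual configuration is admissible w.h.p.

For $x,y\in O$ put $R_{xy}=|Q_{xy}|/L$. By Step 1 and (Q1)–(Q3), every admissible configuration satisfies
$$z_y\le4\delta L,\qquad R_{xy}\le4\delta,\qquad\sum_{y\in O}R_{xy}^2\lessapprox\delta,\qquad\max_{x\in B}Q_{xx}\le3k.\tag{B.2}$$
In Case I we also have $\sum_{y\in S}z_y\gtrsim\delta Lk/\log^2n$. Finally, (Q3) gives, for $y\in O$,
$$f_y=\frac{z_y(t_y-\nu_y)+u_y\nu_y}{z_y+\nu_y},\tag{B.3}$$
where $(z_y,u_y)$ is a function of the other counts only.

**Step 3: Stability.** For two admissible configurations, (Q4) gives
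$$f'-f=Q'\{a'-a+(N^{-1}-N'^{-1})f\}.\tag{B.4}$$
Define
$$\Xi=\sqrt{kL}+\sqrt L\,\sup\|N^{-1/2}f\|,$$
with the supremum over admissible configurations. Then $\sum_{y\in O}f_y^2\lessapprox\Xi^2$.

We have $\|N'^{-1/2}Q'N'^{-1/2}\|\le1$ and $\|N'^{1/2}(a'-a)\|\lessapprox\sqrt k$. Corresponding weights in two admissible configurations differ by at most logarithmic factors. So (B.4) implies, for every admissible configuration,
$$\Xi\lessapprox\sqrt{kL}+\sqrt L\|N^{-1/2}f\|\lessapprox\sqrt{kL}+\|f\|.\tag{B.5}$$
In Case I, $w=0$, and (Q1) with (B.2) gives $\|N^{-1/2}f\|^2\le a^\top Qa\lesssim kL$. Hence $\Xi^2\lesssim kL^2$ in that case.

Suppose $g$ is bounded and vanishes on $B$. For $x\in B$, Cauchy–Schwarz gives $|(Q'g)_x|\lessapprox k\sqrt L$, while $|f_x|\le\Xi\sqrt{n/L}$. By (B.4), replacing the counts on $B$ by their means changes $G(g)$ by at most
$$\lessapprox k\sqrt L\,k^{-1/2}\big(1+\Xi/\sqrt{nL}\big)\lesssim\Xi.$$
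We make this replacement in the rest of this step and in Steps 4–6.

Now change a single $\zeta_x$, $x\in O$, and put $d=|\nu'_x-\nu_x|/L\lessapprox1$. By (Q3) and (B.2), $|Q'_{xy}|\le2|Q_{xy}|$. Use (Q4), (B.4) and the identity $u_y=f_y+z_y(f_y-t_y+\nu_y)/\nu_y$. For $y\in O\setminus\{x\}$ they give
$$\begin{aligned}|z'_y-z_y|&\lessapprox dLR_{xy}^2,\\|f'_y-f_y|&\lessapprox R_{xy}(\sqrt L+d|f_x|),\\|u'_y-u_y|&\lessapprox R_{xy}(\sqrt L+d|f_x|+d|f_y|).\end{aligned}\tag{B.6}$$
The same identity gives $\|u\|\lessapprox\Xi$.

**Step 4: Reduction to conditional means.** Let $E_x$ integrate over $\zeta_x$ alone, and put $\Delta_x=\mathrm{Id}-E_x$. These are commuting orthogonal projections. Thus $E[\Delta_xF_x\,\Delta_yF_y]\le\|\Delta_yF_x\|_2\|\Delta_xF_y\|_2$ for any square-integrable $F_x,F_y$, and
$$E\Big(\sum_y\Delta_yF_y\Big)^2\le\sum_yEF_y^2+\sum_{x\ne y}E(\Delta_xF_y)^2.$$
This is a standard device in stability arguments (cf. Bousquet and Elisseeff, 2002).

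Suppose $g=g(\lambda)$ vanishes on $B$ and satisfies
$$|g_y|\le2,\qquad\sum_{x\ne y}|g_y-g_y^{(x)}|^2\lessapprox1,\tag{B.7}$$
where $g^{(x)}$ results from resampling $\lambda_x$. Take $F_y=g_yf_y$. By (B.2) and (B.6),
$$E\Big(\sum_{y\in O}\{g_yf_y-E_y[g_yf_y]\}\Big)^2\lessapprox\Xi^2.\tag{B.8}$$

**Step 5: Case I.** For $l\in\{L,2L\}$, let $\nu,t$ be independent truncated counts of intensity $l$, and put $\psi_l(z)=E[\nu/(z+\nu)]$. Uniformly for $0\le z\le4\delta L$, we have $\psi_l=1-o(1)$ and $|\psi_l'|\le2/L$. By symmetry,
$$E\frac{t-\nu}{z+\nu}=\frac12E\frac{(t-\nu)^2}{(z+\nu)(z+t)}=\frac{1+o(1)}l.$$

Put $\bar\psi_{y,l}=E[\psi_l(z_y)\mid\lambda]$, which does not depend on $\lambda_y$. Choose
$$g_y=\begin{cases}1/\bar\psi_{y,L}&\text{if }\lambda_y=L,\\-1/\bar\psi_{y,2L}&\text{if }\lambda_y=2L.\end{cases}$$
By (B.6), $|g_y-g_y^{(x)}|\lessapprox E[R_{xy}^2\mid\lambda]$, so (B.7) holds. From (B.3),
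$$E_y[g_yf_y]=(1+o(1))\frac{z_y}{4L}+u_y\Psi_y,\qquad\Psi_y=\frac12\Big\{\frac{\psi_L(z_y)}{\bar\psi_{y,L}}-\frac{\psi_{2L}(z_y)}{\bar\psi_{y,2L}}\Big\}.$$
The first terms sum to at least a constant times $\delta k/\log^2n$. The normalization ensures $E[\Psi_y\mid\lambda]=0$. It remains to show that $\sum_yu_y\Psi_y$ cannot cancel the first terms.

Given $\lambda$, resampling a count has $d\lessapprox L^{-1/2}$. The Efron–Stein inequality, (B.2) and (B.6) give
$$\operatorname{Var}(\Psi_y\mid\lambda)\lessapprox\delta^3/L,\qquad\sum_y\operatorname{Var}(u_y\mid\lambda)\lessapprox\delta(kL+\Xi^2/L)\lesssim\delta kL.$$
Let $\bar u=E[u\mid\lambda]$. Cauchy–Schwarz yields
$$E\Big|\sum_y(u_y-\bar u_y)\Psi_y\Big|\lessapprox\delta^2k.$$

The remaining sum $\sum_y\bar u_y\Psi_y$ is conditionally centered. By (B.2), the symmetric matrix $(R_{xy}^2)$ has operator norm $\lessapprox1$. Another application of Efron–Stein gives
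$$\operatorname{Var}\Big(\sum_y\bar u_y\Psi_y\Bigm|\lambda\Big)\lessapprox L^{-1}E\Big[\sum_x\Big(\sum_y|\bar u_y|R_{xy}^2\Big)^2\Bigm|\lambda\Big]\lessapprox\Xi^2.$$
Combining these bounds with (B.8) and the range of $\delta$ gives
$$P\big(\Xi\le kn^{-3\epsilon},\ G(g)<kn^{-5\epsilon/2}\big)\to0.\tag{B.9}$$

**Step 6: Case II.** We match moments of Poisson mixtures, a technique familiar from large-alphabet lower bounds (Wu and Yang, 2016). Let $J=\lceil1/\epsilon\rceil$ and $\nu\sim\mathrm{Pois}(l)$. Consider the following functions of $l\in[1,2]$:
$$E[\nu^{-j}1\{\nu\ge1\}]\quad(0\le j<J),\qquad le^{-l}=P(\nu=1).$$
They are linearly independent. Indeed, comparing power series coefficients in a linear relation gives a polynomial in $1/\nu$ that vanishes at every integer $\nu\ge2$. That polynomial is zero, and then so is the last coefficient.

There is therefore a function $\varphi$ on $[1,2]$, with $|\varphi|\le1$, that is orthogonal to the first $J$ functions and has
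$$c=\int_1^2\varphi(l)\,le^{-l}dl>0.$$
Choose $g_x=\varphi(\lambda_x)$ on $S$. Then (B.7) holds. By the law of large numbers, the first sum in (B.1) is $(c+o_P(1))|S|$.

For $y\in O$, insert the expansion
$$\frac\nu{z+\nu}=\sum_{j<J}(-z/\nu)^j+O(z^J)$$
into (B.3). The polynomial terms have mean zero against $\varphi$, up to the negligible truncation error. Hence $|E_y[g_yf_y]|\lessapprox n^{-\epsilon}+|u_y|/n$, and these terms sum to $\lessapprox kn^{-\epsilon}+\Xi$. Together with (B.8), this proves (B.9) in Case II.

**Step 7: Conclusion.** Return to the actual counts on $B$. By Step 3, (B.9) continues to hold. Let $v=(t_{S\setminus O},f)$, so that $G(g)=v^\top g$. Since $\sqrt{kL}\le kn^{-4\epsilon}$, (B.5) and (B.9) show that w.h.p.
$$\|v\|\ge kn^{-7\epsilon/2}\qquad\text{or}\qquad G(g)\ge kn^{-5\epsilon/2}.$$

Draw an independent $\xi$ uniformly from $[-1,1]^{S\cup B}$. Under the first alternative, (P3) gives $|G(g+\xi)|\ge3kn^{-4\epsilon}$ w.h.p. If only the second holds, Chebyshev's inequality for $v^\top\xi$ gives the same conclusion. The vector $(g+\xi)/3$, extended by zero, has the required properties. ∎

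### B.2 Results on Matérn Processes

**Lemma B.1.** *Let $K$ be the kernel matrix of a Matérn process of regularity $\alpha$ at any $\ell\ge2$ points of $[0,1]^p$. Put $h=\ell^{-1/(2\alpha+p)}$, $Q=(K+I)^{-1}$ and $Q_{ii}=(1+c_i)^{-1}$. If $0<s<\alpha+p/2$ and $f$ is bounded in $C^s$, then, uniformly over the points,*
$$f^\top Qf\lesssim\ell h^{2s},\qquad\operatorname{tr}(I-Q)\le\sum_ic_i\lesssim\ell h^{2\alpha},\qquad\sum_ic_i^2\lesssim\ell h^{4\alpha}+\log\ell.$$

*Proof.* The kernel's Hilbert space is the Sobolev space $\mathbb H=H^{\alpha+p/2}(\mathbb R^p)$, and
$$f^\top Qf=\min_g\Big\{\sum_i(f-g)^2(x_i)+\|g\|_{\mathbb H}^2\Big\}.$$
Extend $f$ to a compactly supported $C^s$ function, and cut off its Fourier transform smoothly at frequency $1/h$. The result $g$ satisfies $\|f-g\|_\infty\lesssim h^s$ and $\|g\|_{\mathbb H}\lesssim h^{s-\alpha-p/2}$. This proves the first bound.

Next, split the process at frequency $1/h$. The high-frequency part has variance $O(h^{2\alpha})$. For an integer $q>\alpha$, the derivatives of order $q$ of the low-frequency part have variance $O(h^{2\alpha-2q})$. Taylor expansion on cubes of side $h$ thus approximates the process in a space of dimension $O(h^{-p})$, with pointwise mean squared error $O(h^{2\alpha})$.

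The eigenvalues of $K$ beyond that dimension consequently sum to $O(\ell h^{2\alpha})$. Hence
$$\operatorname{tr}(I-Q)\lesssim h^{-p}+\ell h^{2\alpha}=2\ell h^{2\alpha}.$$
Since $1-Q_{ii}=c_i/(1+c_i)$ and $c_i$ is bounded by the prior variance, the second bound follows.

Finally, keep only the $j$ points with the largest $c_i$. Deleting the others can only increase their leave-one-out variances. The second bound, applied to these $j$ points, shows that the $j$th largest $c_i$ is $O(j^{-2\alpha/(2\alpha+p)})$. Squaring and summing over $j$ proves the third bound. ∎
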